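\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand\RR{\mathbb{R}}
\newcommand\ZZ{\mathbb{Z}}
\newcommand\PP{\mathbb{P}}
\newcommand\EE{\mathbb{E}}
\newcommand\wt{\widetilde}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{On the Identifiability of Additive Mat\'ern Kernels:\\ An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we give a short proof of the identifiability theorem of Chen, Mu, Li and Li for Gaussian processes (GPs) whose kernel is a mixture of Mat\'ern kernels. On a bounded domain in $\RR^p$, two such GPs can be written as the same random Fourier series, with independent coefficients that differ only in variance. Equivalence then follows from Kakutani's theorem on product measures, and orthogonality from one projection and Chebyshev's inequality. We use no integral test, no increment estimators and no Feldman--H\'ajek theorem. The outcome is a necessary and sufficient condition in every dimension. This condition is known, and our contribution is the proof. It gives the theorem of Chen et al.\ for $p\le3$ as stated. Their statement for $p\ge5$ is too general as printed: we prove it for all dimensions and smoothness parameters for which it is true, and give counterexamples for the others.
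\end{abstract}

\section{Introduction}

Gaussian processes (GPs) are a standard model for unknown functions in machine learning and spatial statistics \citep{RW,Stein}. Their kernels are often built by adding simpler kernels, and the fitted components are then read as separate features of the data \citep{Duv}. Such a reading presumes that the data determine the components. On a bounded domain this can fail however dense the observations are, because different kernels can give equivalent Gaussian measures.

For one Mat\'ern kernel on $\RR^p$, the answer depends on $p$. \citet{Zhang} showed that variance and range cannot be separated when $p\le3$, using the spectral integral test of \citet{SY}. \citet{Anderes} separated them for $p\ge5$ by higher-order increments, and \citet{Pillai} treated $p=4$ by tapered Fourier coefficients. The main theorem of \citet[Theorem~2]{Chen} concerns mixtures of Mat\'ern kernels. Its proof quotes the integral test in low dimensions and a theorem of Anderes in high dimensions, so most of the work lies in those two results.

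The simplest proof we know of is due to \citet[Theorem~1 and Corollary~3]{Cas}, who covers a large class of spectral densities with power-law expansions, including these mixtures. It applies the Feldman--H\'ajek theorem and then estimates a Hilbert--Schmidt norm, from above by a pointwise bound on Fourier transforms and from below by asymptotics and a Bessel inequality for tapered cosines. That paper also notes that the isotropic case follows from the integral test and a converse due to \citet{Kras}.

The question is much easier when both covariances are diagonal in one basis. This happens for periodic fields \citep[Section~6.7]{Stein}, on compact manifolds \citep{LTB}, and under Dirichlet boundary conditions \citep{BK}, but those are different models from the Euclidean one. We bring the Euclidean problem into diagonal form with the periodic continuation that \citet{BCM} developed for numerical analysis. Our main points are the following:

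\begin{itemize}
\item The two GP laws are images of two product measures under one map. The equivalence half of the theorem then needs no further estimate.
\item The observed field explains a fixed fraction of the variance of every Fourier coefficient. This one inequality gives the orthogonality half in all dimensions, including $p=4$, without any estimate of the decay of correlations.
\item The high-dimensional statement of \citet{Chen} holds exactly when $p\le7$ and the two smallest smoothness parameters differ by one.
\end{itemize}

Section~\ref{sec:def} fixes notation, Section~\ref{sec:add} states the results, and Section~\ref{sec:disc} compares the proof with earlier ones. Complete proofs are in the Appendix.

\section{Gaussian processes, equivalence and Mat\'ern kernels}\label{sec:def}

Throughout, $\Omega\subset\RR^p$ is a bounded set whose closure contains a ball. It may be a bounded open set, or a sequence of design points dense in one. For a stationary kernel $K$, let $\PP_K$ be the law on $\RR^\Omega$, with the product $\sigma$-field, of the zero-mean GP with covariance $K(x-y)$. We write $a\asymp b$ when $a/b$ lies between two positive constants, and $\widehat g(\omega)=\int g(x)e^{-i\omega\cdot x}\,\mathrm dx$.

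\begin{definition}
Two kernels are equivalent, written $K\equiv\wt K$, if $\PP_K$ and $\PP_{\wt K}$ have the same null sets. They are orthogonal, written $K\perp\wt K$, if some event has probability $0$ under $\PP_K$ and $1$ under $\PP_{\wt K}$. A function of the parameters is identifiable if it takes equal values whenever $K\equiv\wt K$.
\end{definition}

\begin{definition}
The Mat\'ern kernel with positive parameters $(\sigma^2,\alpha,\nu)$ is
\begin{equation}\label{eq:mat}
\frac{2\sigma^2}{\Gamma(\nu)}\Big(\frac{\alpha\|x\|}{2}\Big)^{\nu}\mathcal K_\nu(\alpha\|x\|)
=\frac{\sigma^2\alpha^{2\nu}}{\Gamma(\nu)}\int_0^\infty t^{\nu-1}e^{-\alpha^2t-\|x\|^2/(4t)}\,\mathrm dt,
\end{equation}
where $\mathcal K_\nu$ is the modified Bessel function of the second kind.
\end{definition}

We need two standard properties of this kernel, and both can be read from the integral. First, it is smooth away from the origin, and all its derivatives decay exponentially. To see this, differentiate under the integral and use $\alpha^2t+\|x\|^2/(4t)\ge\alpha\|x\|$ on half of the exponent. Second, since the Fourier transform of $e^{-\|x\|^2/(4t)}$ is $(4\pi t)^{p/2}e^{-t\|\omega\|^2}$, that of the kernel is
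\begin{equation}\label{eq:spec}
(4\pi)^{p/2}\,\frac{\Gamma(\nu+p/2)}{\Gamma(\nu)}\,\frac{\sigma^2\alpha^{2\nu}}{(\alpha^2+\|\omega\|^2)^{\nu+p/2}}.
\end{equation}

\section{Univariate GP: additive Mat\'ern kernels}\label{sec:add}

In this section, we state a criterion for equivalence and specialize it to the setting of \citet{Chen}.

Let $K=\sum_{l=1}^Lw_lK_l$, where $K_l$ is Mat\'ern with parameters $(\sigma_l^2,\alpha_l,\nu_l)$ and $\nu_1\le\dots\le\nu_L$ are known. The weights are nonnegative and sum to one, and the least smooth component is present, that is, $w_1>0$. Let $\wt K$ be another such mixture with the same $\nu_l$, all of whose quantities carry a tilde. Boundedness of $\Omega$ and positivity of $w_1$ are implicit in the theorem of \citet{Chen}, which fails without either. Put
\[
\theta_l=w_l\sigma_l^2\alpha_l^{2\nu_l},\qquad
m_s=\sum_{(l,j):\ \nu_l+j=s}\frac{\theta_l\,(-\alpha_l^2)^j}{\Gamma(\nu_l)\,j!},
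\]
where $j$ runs over the nonnegative integers and an empty sum is zero. By \eqref{eq:spec} and the binomial series, the spectral density $\rho=\widehat K$ satisfies
\begin{equation}\label{eq:exp}
\rho(\omega)\asymp(1+\|\omega\|)^{-2\nu_1-p},\qquad
\rho(\omega)=(4\pi)^{p/2}\sum_s\frac{\Gamma(s+p/2)\,m_s}{\|\omega\|^{2s+p}},
\end{equation}
the first relation for all $\omega$ and the second for $\|\omega\|>\max_l\alpha_l$.

\begin{theorem}\label{thm:main}
Let $p\ge1$. If $m_s=\wt m_s$ for all $s\le\nu_1+p/4$, then $K\equiv\wt K$. Otherwise $K\perp\wt K$.
\end{theorem}

This is the Mat\'ern mixture case of \citet[Theorem~1]{Cas}. Its first half holds on every bounded set, because such a set lies in a ball.

\citet{Chen} assume that $\nu_l-\nu_{l-1}\ge1$ for $2\le l\le L$. We assume this from now on, with $L\ge2$, and write
\[
\eta=\theta_2-\nu_1\theta_1\alpha_1^2=w_2\sigma_2^2\alpha_2^{2\nu_2}-\nu_1w_1\sigma_1^2\alpha_1^{2(\nu_1+1)}.
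\]
Their Theorem~2 asserts equivalence when $p\le3$ and $\theta_1=\wt\theta_1$, and when $p\ge5$ and $(\theta_1,\eta)=(\wt\theta_1,\wt\eta)$. It concludes that the individual parameters are not identifiable, and that $\theta_1$ alone is identifiable for $p\le3$. For $p\ge5$ their appendix argues the reverse implication, namely that $\theta_1$ and $\eta$ can be recovered when $p>4(\nu_2-\nu_1)$. The next result covers both directions.

\begin{corollary}[Theorem 2 of Chen et al., corrected]\label{cly:chen}\leavevmode
\begin{enumerate}[(i)]
\item For $p\le3$, $K\equiv\wt K$ if and only if $\theta_1=\wt\theta_1$. Thus the identifiable parameters are exactly the functions of $\theta_1$, and $K\equiv w_1K_1$.
\item For $4\le p\le7$ and $\nu_2=\nu_1+1$, $K\equiv\wt K$ if and only if $(\theta_1,\eta)=(\wt\theta_1,\wt\eta)$.
\item For every $p\ge4(\nu_2-\nu_1)$, both $\theta_1$ and $\eta$ are identifiable.
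\end{enumerate}
No $w_l$ or $\sigma_l^2$ is identifiable in any dimension, and no $\alpha_l$ is identifiable in cases (i) and (ii).
\end{corollary}

The restrictions in (ii) and (iii) cannot be relaxed.

\begin{corollary}\label{cly:sharp}
Let $p\ge4$.
\begin{enumerate}[(i)]
\item If $\nu_2>\nu_1+1$ or $p\ge8$, there are mixtures with $(\theta_1,\eta)=(\wt\theta_1,\wt\eta)$ and $K\perp\wt K$. If $\nu_2>\nu_1+1$, the single parameter $\alpha_1$ is identifiable.
\item If $p<4(\nu_2-\nu_1)$, then $\eta$ is not identifiable.
\end{enumerate}
\end{corollary}

For example, take $p=5$ and $(\nu_1,\nu_2)=(1/2,5/2)$. The choices $(\theta_1,\alpha_1,\theta_2)=(2,1,1)$ and $(2,2,4)$ both have $\theta_1=2$ and $\eta=0$. They give $m_{3/2}=-2/\sqrt\pi$ and $m_{3/2}=-8/\sqrt\pi$, so the two GPs are orthogonal.

\section{Discussion and future work}\label{sec:disc}

Beyond basic Fourier analysis and probability, our proof quotes one result: the sufficiency half of Kakutani's theorem, which concerns independent sequences only. The periodic continuation is proved in full. Compared with the argument outlined in the main text of \citet{Cas}, three things are saved.
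\begin{itemize}
\item The Feldman--H\'ajek theorem and the upper Hilbert--Schmidt estimate are not needed. After continuation the coefficients are exactly independent, and equivalence is preserved by any measurable map.
\item The Bessel inequality for tapered waves is not needed, nor are the off-diagonal covariance estimates of \citet{Pillai}. Our test uses the best linear predictors of the Fourier coefficients. Their covariance matrix under the first law is a projection, so its norm is at most one.
\item Asymptotics for the variances of tapered waves are not needed. Up to a bounded error, the shift in the mean of our statistic is a double sum of nonnegative terms, and we keep only its diagonal.
\end{itemize}

Several ingredients are borrowed. Lemma~\ref{lem:per} and its proof are those of \citet[Theorem~2.3 of the arXiv version]{BCM}, with the size of the error recorded. The real Fourier basis is that of \citet{Hartley}. Tapered waves, and a sum of squares weighted by relative variance differences, appear in \citet{Pillai}. Compressing a Fourier multiplier to the span of the observations is the classical viewpoint, used also by \citet{Cas}. Lower bounds by diagonal terms are familiar for positive Toeplitz operators \citep{Lue}. What we add is the use of periodic continuation for this problem, and the projection argument that carries orthogonality from the torus back to $\Omega$.

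The simplification uses two features of Mat\'ern mixtures that the more general theorem of \citet{Cas} does not require. The kernels are smooth and rapidly decaying away from the origin, and $\wt\rho-\rho$ has one sign at high frequencies. The second feature can fail for anisotropic kernels, and it would be useful to have an equally short argument for them.

\appendix

\section{Proof of Theorem \ref{thm:main}}

We begin with the periodic continuation.

\begin{lemma}[after \citealp{BCM}]\label{lem:per}
For every sufficiently large $R$ there are positive numbers $\lambda_k=\lambda_{-k}$, $k\in\ZZ^p$, such that
\[
K(x)=\sum_k\lambda_k\cos(k\cdot x/R)\quad\text{for }\|x\|\le R,
\qquad
\left|\frac{(2\pi R)^p\lambda_k}{\rho(k/R)}-1\right|\le\frac12\,(1+\|k/R\|)^{-p}.
\]
\end{lemma}

\begin{proof}
Fix a real even function $\chi\in C_c^\infty((-\pi,\pi)^p)$ equal to $1$ on the unit ball, and put $g_R(x)=(1-\chi(x/R))K(x)$. This function is smooth and vanishes for $\|x\|\le R$. The derivatives of $K$ decay exponentially, so by the Leibniz rule every derivative of $g_R$ tends to zero in $L^1$ as $R\to\infty$. For a fixed integer $N\ge\nu_1+p$, it follows that
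\[
\sup_\omega\,(1+\|\omega\|^2)^N|\widehat g_R(\omega)|\le\|(1-\Delta)^Ng_R\|_{L^1}\longrightarrow0.
\]
By \eqref{eq:exp}, once $R$ is large we have $|\widehat g_R(\omega)|\le\frac12(1+\|\omega\|)^{-p}\rho(\omega)$ for all $\omega$.

The function $K-g_R$ is continuous, even and supported in $(-\pi R,\pi R)^p$. Its Fourier coefficients on this cube are $\lambda_k=(2\pi R)^{-p}(\rho-\widehat g_R)(k/R)$. They obey the stated bound, so they are positive and summable. Hence the Fourier series converges on the cube to $K-g_R$, which equals $K$ for $\|x\|\le R$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
\textbf{One series for both GPs.}
Apply Lemma~\ref{lem:per} to $K$ and $\wt K$ with the same $R\ge\operatorname{diam}\Omega$, and set $h_k=\wt\lambda_k/\lambda_k-1>-1$. By \eqref{eq:exp},
\begin{equation}\label{eq:size}
\lambda_k\asymp\wt\lambda_k\asymp(1+\|k\|)^{-2\nu_1-p},
\end{equation}
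so $M=\sup_k|h_k|$ is finite. Let $s$ be the smallest index with $m_s\ne\wt m_s$. The lemma and \eqref{eq:exp} give, as $\|k\|\to\infty$,
\[
h_k=\frac{\wt\rho(k/R)}{\rho(k/R)}-1+O(\|k\|^{-p})=(c+o(1))\|k\|^{-2(s-\nu_1)}+O(\|k\|^{-p}),\qquad c\ne0.
\]
If there is no such $s$, then $h_k=O(\|k\|^{-p})$. Since $\sum_{k\ne0}\|k\|^{-r}$ converges exactly when $r>p$, the two cases of the theorem become, respectively,
\begin{enumerate}[(a)]
\item $\sum_kh_k^2<\infty$;
\item $\sum_kh_k^2=\infty$, and the $h_k$ with $k$ outside some finite set $J$ all have the same sign.
\end{enumerate}

Let $\xi_k$ be the coordinates on $\RR^{\ZZ^p}$, and consider the product measures
\[
\mu=\bigotimes_kN(0,1),\qquad\wt\mu=\bigotimes_kN(0,1+h_k).
\]
Since $M<\infty$, the formula $\xi(v)=\sum_kv(k)\xi_k$ defines a bounded linear map from the real space $\ell^2=\ell^2(\ZZ^p)$ to $L^2(\mu+\wt\mu)$. Put $\psi_k(x)=\cos(k\cdot x/R)+\sin(k\cdot x/R)$, so that
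\begin{equation}\label{eq:cas}
\psi_k(x)\psi_j(y)=\cos\frac{k\cdot x-j\cdot y}{R}+\sin\frac{k\cdot x+j\cdot y}{R}.
\end{equation}
Define $v_x=(\sqrt{\lambda_k}\,\psi_k(x))_k\in\ell^2$ and
\[
f(x)=\xi(v_x)=\sum_k\sqrt{\lambda_k}\,\psi_k(x)\,\xi_k.
\]
Under $\mu$, the covariance of $f$ on $\Omega$ is $\sum_k\lambda_k\psi_k(x)\psi_k(y)=K(x-y)$, because the sine terms for $k$ and $-k$ cancel. Under $\wt\mu$ it is $\wt K(x-y)$, since $\lambda_k(1+h_k)=\wt\lambda_k$. Thus $\PP_K$ and $\PP_{\wt K}$ are the images of $\mu$ and $\wt\mu$ under the same measurable map $\xi\mapsto f|_\Omega$.

\medskip\noindent\textbf{Case (a): equivalence.}
By \citet{Kak}, if $\mu_k$ and $\wt\mu_k$ are equivalent probability measures for each $k$ and $\prod_k\int\sqrt{\mathrm d\mu_k\,\mathrm d\wt\mu_k}>0$, then $\bigotimes_k\mu_k$ and $\bigotimes_k\wt\mu_k$ are equivalent. For $N(0,1)$ and $N(0,1+h_k)$, the integral is $\big(1-h_k^2/(2+h_k)^2\big)^{1/4}>0$, so the product is positive by (a). Hence $\mu$ and $\wt\mu$ are equivalent, and so are their images.

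\medskip\noindent\textbf{Case (b): orthogonality.}
Let $V$ be the closed span of $\{v_x:x\in\Omega\}$. Let $P$ be the orthogonal projection of $\ell^2$ onto $V$, with entries $P_{kj}$ in the standard basis $(e_k)$, and put
\[
Z_k=\xi(Pe_k)=\sum_jP_{kj}\xi_j.
\]
Each $Z_k$ is a limit in $L^2(\mu+\wt\mu)$ of linear combinations of the $f(x)$, $x\in\Omega$. We may therefore take it to be a measurable function of $f|_\Omega$, the same under both laws. Under $\mu$ it is the best linear predictor of $\xi_k$, and its variance is $P_{kk}=\|Pe_k\|^2$. We claim that
\begin{equation}\label{eq:diag}
\delta:=\inf_kP_{kk}>0.
\end{equation}

By stationarity, we may assume that the closure of $\Omega$ contains a ball centered at the origin. Take a real, even, smooth function $\phi$ supported in this ball, with $\int\phi=1$. The numbers $a_j=\int\phi(x)\cos(j\cdot x/R)\,\mathrm dx$ decay faster than any power of $\|j\|$, and $a_0=1$. The map $x\mapsto v_x$ is continuous by dominated convergence, so $u=\int\phi(x)\psi_k(x)v_x\,\mathrm dx$ lies in $V$. By \eqref{eq:cas} and the evenness of $\phi$, its coordinates are $u(j)=\sqrt{\lambda_j}\,a_{j-k}$. The Cauchy--Schwarz inequality gives
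\[
\lambda_k=\langle u,e_k\rangle^2=\langle u,Pe_k\rangle^2
\le P_{kk}\sum_j\lambda_{k+j}\,a_j^2
\le C\,P_{kk}\,\lambda_k\sum_j(1+\|j\|)^{2\nu_1+p}a_j^2,
\]
where the last step uses \eqref{eq:size} and $1+\|k\|\le(1+\|k+j\|)(1+\|j\|)$. The final sum is finite, and neither it nor $C$ depends on $k$. This proves \eqref{eq:diag}.

For a finite set $F\subset\ZZ^p\setminus J$, let
\[
T=\sum_{k\in F}h_kZ_k^2,\qquad S=\sum_{k\in F}h_k^2.
\]
The two means of $T$ differ by
\begin{equation}\label{eq:gap}
\EE_{\wt\mu}T-\EE_\mu T=\sum_{k\in F}\sum_jh_kh_jP_{kj}^2\ \ge\ \delta^2S-M^2|J|.
\end{equation}
Indeed, all terms with $j\notin J$ are nonnegative, and those with $j=k$ add up to at least $\delta^2S$. Each $j\in J$ contributes at least $-M^2$, because $\sum_kP_{kj}^2\le1$.

The covariance matrix $\Sigma$ of $(Z_k)$ is $P$ under $\mu$ and $P\operatorname{diag}(1+h_j)P$ under $\wt\mu$. In both cases its operator norm is at most $1+M$. Using the Gaussian identity $\operatorname{Cov}(Z_k^2,Z_j^2)=2\Sigma_{kj}^2$ and $2h_kh_j\le h_k^2+h_j^2$, we obtain under either law
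\begin{equation}\label{eq:var}
\operatorname{Var}T=2\sum_{k,j\in F}h_kh_j\Sigma_{kj}^2\le2\sum_{k\in F}h_k^2\,\|\Sigma e_k\|^2\le2(1+M)^2S.
\end{equation}

Let $A_F$ be the event that $T$ exceeds the midpoint of its two means. By \eqref{eq:gap}, \eqref{eq:var} and Chebyshev's inequality, $\mu(A_F)$ and $\wt\mu(A_F^c)$ are $O(1/S)$ as $S\to\infty$. By (b), we can choose sets $F_n$ with $S\ge2^n$. The event $\limsup_nA_{F_n}$ is determined by $f|_\Omega$. By the Borel--Cantelli lemma, it has probability $0$ under $\mu$ and $1$ under $\wt\mu$. Hence $K\perp\wt K$.
\end{proof}

\section{Proof of Corollary \ref{cly:chen}}

\begin{proof}
Since $\nu_l-\nu_{l-1}\ge1$, the only indices $s\le\nu_1+1$ of the form $\nu_l+j$ are $\nu_1$ and $\nu_1+1$. Their coefficients are
\begin{equation}\label{eq:two}
m_{\nu_1}=\frac{\theta_1}{\Gamma(\nu_1)},\qquad
m_{\nu_1+1}=\begin{cases}\eta/\Gamma(\nu_1+1),&\nu_2=\nu_1+1,\\[2pt]-\theta_1\alpha_1^2/\Gamma(\nu_1),&\nu_2>\nu_1+1.\end{cases}
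\end{equation}

(i) For $p\le3$ we have $p/4<1$, so Theorem~\ref{thm:main} involves only $m_{\nu_1}$. The kernel $w_1K_1$ is a mixture with weights $(1,0,\dots,0)$ and the same $\theta_1$ as $K$.

(ii) When $\nu_2=\nu_1+1$, the next index is $\nu_1+2$. For $1\le p/4<2$, the theorem therefore involves exactly the two coefficients in \eqref{eq:two}.

(iii) Here every $m_s$ with $s\le\nu_2$ is identifiable. If $\nu_2=\nu_1+1$, the claim follows from \eqref{eq:two}. Otherwise \eqref{eq:two} determines $\theta_1$ and $\alpha_1$. Since $m_{\nu_2}-\theta_2/\Gamma(\nu_2)$ depends only on these two numbers, $\theta_2$ and $\eta$ are determined as well.

For the last assertion, $K$ depends only on the pairs $(\theta_l,\alpha_l)$. Any positive values of these pairs can be reached with any positive weights, by adjusting the $\sigma_l^2$. So no $w_l$ or $\sigma_l^2$ is identifiable. For $l\ge2$, changing $\alpha_l$ with $\theta_1,\dots,\theta_L$ fixed preserves $(\theta_1,\eta)$. So does the change
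\begin{equation}\label{eq:move}
\wt\alpha_1>\alpha_1,\qquad\wt\theta_1=\theta_1,\qquad\wt\theta_2=\theta_2+\nu_1\theta_1(\wt\alpha_1^2-\alpha_1^2).
\end{equation}
Hence no $\alpha_l$ is identifiable in cases (i) and (ii).
\end{proof}

\section{Proof of Corollary \ref{cly:sharp}}

\begin{proof}
We take all weights positive in the examples.

(i) Suppose that $\nu_2>\nu_1+1$. Since $p\ge4$, Theorem~\ref{thm:main} and \eqref{eq:two} show that $\alpha_1\ne\wt\alpha_1$ forces $K\perp\wt K$. So $\alpha_1$ is identifiable, and \eqref{eq:move} gives the required pair. Now suppose that $\nu_2=\nu_1+1$ and $p\ge8$. Change $\alpha_2$, keeping all $\theta_l$ and the other $\alpha_l$ fixed. This preserves $(\theta_1,\eta)$, while
\[
\wt m_{\nu_1+2}-m_{\nu_1+2}=-\theta_2(\wt\alpha_2^2-\alpha_2^2)/\Gamma(\nu_2)\ne0.
\]
As $2\le p/4$, Theorem~\ref{thm:main} gives $K\perp\wt K$.

(ii) Here $\nu_2>\nu_1+p/4$, so $\theta_2$ enters none of the coefficients in Theorem~\ref{thm:main}. Changing $\theta_2$ alone changes $\eta$ and gives an equivalent kernel.
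\end{proof}

\end{document}
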